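\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\reg}{\operatorname{reg}}
\newcommand{\spn}{\operatorname{sp}}
\newcommand{\KL}{\operatorname{KL}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Lower Bounds for Memoryless Policy-Based\\ Average Reward Reinforcement Learning Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many policy-based reinforcement learning algorithms compute the next policy from an estimate of the current $Q$-function alone. Murthy, Moharrami and Srikant bounded their asymptotic loss in average reward by $O((\epsilon+\delta)/\gamma)$, where $\epsilon$ is the improvement error, $\delta$ is the evaluation error and $\gamma$ is the smallest stationary probability. We show that this bound is tight rule by rule. Every fixed rule that acts state by state has worst-case loss $\Theta((\epsilon+\delta)/\gamma)$ for small $\gamma$, where $\epsilon$ is that rule's own distance from greedy. Every fixed map from whole $Q$-tables to policies has worst-case loss $\Omega(\delta/\gamma)$. Six states and two actions suffice for both statements. We also show that randomization, dependence on the iteration and any fixed amount of memory cannot improve the horizon dependence of the classical discounted bound, even if the algorithm starts at an optimal policy.
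\end{abstract}

\section{Introduction}

Policy-based reinforcement learning (RL) algorithms alternate between a critic, which estimates the $Q$-function of the current policy, and an improvement step. Improvement steps are of two kinds. Mirror descent \cite{politex,lazic} and conservative updates \cite{KL02} modify the current policy. Greedy, $\epsilon$-greedy, softmax and mellowmax \cite{AL17} updates discard it and build a new policy from the estimate. We call steps of the second kind \emph{memoryless}.

The standard analysis treats either kind as approximate policy iteration (API), with improvement error $\epsilon$ and evaluation error $\delta$. For a Markov decision process (MDP) with discount factor $\alpha=1-1/H$, the value functions of the iterates satisfy \cite[Proposition 6.2]{BT96}
\begin{equation}\label{eq:BT}
\limsup_{k\to\infty}\|v^*-v_{\mu_k}\|_\infty\le H^2(\epsilon+2\alpha\delta).
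\end{equation}
Murthy, Moharrami and Srikant \cite[Corollary 3.4]{MMS} proved an average-reward counterpart. If every policy gives every state stationary probability at least $\gamma$, then
\begin{equation}\label{eq:MMS}
\limsup_{k\to\infty}\,(J^*-J_{\mu_k})\le\frac{(1+\gamma)\epsilon+2\delta}{\gamma}.
\end{equation}
They go on to study a generic algorithm in which $\mu_{k+1}$ is any function of the estimate $Q_k$.

For a given rule, there are two reasons to suspect that \eqref{eq:MMS} is loose. First, it treats the rule's deviation from greedy as adversarial. For softmax the deviation is smooth and systematic, and at a fixed point of the iteration it costs only $\epsilon$. Second, the greedy rule is discontinuous, and a smoother rule might be much less sensitive to $\delta$. Our goal is to determine whether any memoryless rule benefits from either effect. In the worst case, none does.

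\subsection{Contributions}

\begin{itemize}
\item For every fixed map from $Q$-tables to policies, we construct a six-state MDP and a run in which every iterate loses $\Omega(\delta/\gamma)$. No continuity, symmetry or monotonicity is assumed, and any number $m\ge2$ of actions is allowed. Greedy is therefore minimax optimal among these maps, up to an absolute constant.
\item For every rule that acts state by state, the term $\epsilon/\gamma$ is attained with \emph{exact} evaluation once $\gamma$ is small. This determines the worst-case loss of each such rule up to an absolute constant. For softmax with parameter $\beta$ it is $\Theta((\beta^{-1}\ln m+\delta)/\gamma)$.
\item We then allow rules that are randomized, change with the iteration and carry $B$ bits of memory. On a much larger MDP, they all suffer the $H^2\delta$ term of \eqref{eq:BT}, on average over time and from any initial policy.
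\end{itemize}

\subsection{Related Work}

The closest earlier results are tightness examples for particular algorithms. Bertsekas and Tsitsiklis \cite[Example 6.4]{BT96} show that greedy API attains \eqref{eq:BT} on a long chain. Scherrer and Lesner \cite{SL12,LS13} adapt that example to value iteration and modified policy iteration, and Russo \cite{Russo} adapts it to state aggregation. A recent paper \cite{FQI} shows that sampling error alone causes such a loss in fitted $Q$-iteration. Arda and Eryilmaz \cite{AE26} prove a lower bound on the convergence rate of mirror descent in the average-reward setting. Our bounds quantify over the improvement rule. The chain in our second construction is in the spirit of the one in \cite{BT96}.

Smoothing has long been proposed as a way to stabilize API. Perkins and Precup \cite{PP02} prove convergence for soft Lipschitz rules whose constant is small enough for the given MDP. Asadi and Littman \cite{AL17} show that the Boltzmann operator can have several fixed points, and propose mellowmax as a nonexpansive substitute. Our results concern the opposite order of quantifiers to \cite{PP02}, with the rule fixed before the MDP.

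The amplification of errors can be reduced by retaining earlier policies or estimates \cite{KL02,SL12,politex,lazic,CAPI}. We compare with these methods in Section~\ref{sec:compare}.

\section{Model and Preliminaries}

\subsection{Average Reward Formulation}

An MDP has finite state and action sets $\cS$ and $\cA$, with $m=|\cA|\ge2$, real rewards $r$ and a transition kernel $P$. Let $\mathcal M_\gamma$ be the class of MDPs in which every stationary policy $\mu$ induces an irreducible chain with positive diagonal, whose stationary distribution satisfies $\pi_\mu\ge\gamma$. This is the setting of \eqref{eq:MMS}. It includes every MDP whose transition probabilities are all at least $\gamma$.

A \emph{table} is an element $Q\in\R^{\cS\times\cA}$. We write $Q(s)\in\R^m$ for its row at $s$, and $\mu(s)$ for the action distribution of $\mu$ at $s$. The average reward $J_\mu$ and the table $Q_\mu$ solve
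\begin{equation}\label{eq:bellman}
J_\mu+Q_\mu(s,a)=r(s,a)+\sum_{s'}P(s'|s,a)h_\mu(s'),\qquad h_\mu(s)=\mu(s)\cdot Q_\mu(s).
\end{equation}
The solution is unique up to adding a constant to $Q_\mu$. Let $J^*=\max_\mu J_\mu$, and call $J^*-J_\mu$ the \emph{loss} of $\mu$. Averaging \eqref{eq:bellman} under another policy $\nu$ gives
\begin{equation}\label{eq:pdl}
J_\nu-J_\mu=\sum_s\pi_\nu(s)\bigl(\nu(s)\cdot Q_\mu(s)-h_\mu(s)\bigr).
\end{equation}

A table is a \emph{$\delta$-accurate estimate} for $\mu$ if it is within $\delta$ of some solution $Q_\mu$ in the sup norm. A rule that expects its input to vanish at a reference pair is covered by composing it with that normalization, which at most doubles the error.

\subsection{Relationship to the Discounted Reward MDP}\label{sec:disc}

Suppose that $P=(1-\alpha)\varrho+\alpha P^\circ$, so that the process restarts from a distribution $\varrho$ with probability $1/H=1-\alpha$. Let $v_\mu$ be the $\alpha$-discounted value function for $(r,P^\circ)$. Substitution in \eqref{eq:bellman} gives the standard identities
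\begin{equation}\label{eq:disc}
Q_\mu=r+\alpha P^\circ v_\mu,\qquad J^*-J_\mu=\frac1H\,\varrho\cdot(v^*-v_\mu).
\end{equation}
The two problems thus share their $Q$-functions, and a loss of $L$ implies $\|v^*-v_\mu\|_\infty\ge HL$.

\section{Memoryless Approximate Policy Iteration}

\subsection{The Algorithm}

A \emph{fixed rule} is any map $F$ from tables to stationary, possibly randomized, policies.

\begin{algorithm}[H]
\caption{Memoryless Approximate Policy Iteration}\label{alg}
\begin{algorithmic}
\State Require a policy $\mu_0$
\For{$k=0,1,2,\ldots$}
\State 1. Receive a $\delta$-accurate estimate $Q_k$ for $\mu_k$
\State 2. Set $\mu_{k+1}=F(Q_k)$
\EndFor
\end{algorithmic}
\end{algorithm}

The rule is \emph{state-wise} if $F(Q)(s)=f(Q(s))$ for a map $f$ that is unchanged when a constant is added to its argument. For such a rule and a row $q\in\R^m$, define
\[
\reg_f(q)=\max_a q(a)-f(q)\cdot q,\qquad \epsilon_f=\sup_q\reg_f(q),\qquad \spn(q)=\max_aq(a)-\min_aq(a).
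\]
Thus $\epsilon_f$ is the improvement error of $f$. It vanishes exactly when $f$ is greedy.

\subsection{Lower Bounds for Every Fixed Rule}

We can now state the main result, which is proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ such that the following hold for $|\cS|=6$, every $m\ge2$ and every $0<\gamma\le c$.
\begin{enumerate}
\item[(a)] For every fixed rule $F$ and every $\delta>0$, there are an MDP with all transition probabilities at least $\gamma$ and a run of Algorithm~\ref{alg} such that
\[
J^*-J_{\mu_k}\ge c\,\delta/\gamma\qquad\text{for all }k.
\]
\item[(b)] Let $f$ be state-wise, and let $q$ be a row with $\reg_f(q)>0$ and $\gamma\le c\,(\reg_f(q)/\spn(q))^2$. Then there are an MDP with all transition probabilities at least $\gamma$ and a run with $\delta=0$ such that
\[
J^*-J_{\mu_k}\ge c\,\reg_f(q)/\gamma\qquad\text{for all }k.
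\]
\end{enumerate}
\end{theorem}

\noindent\textbf{Interpretation of the Bound:} The proof chooses three tables first, and then builds an MDP in which the rule cycles through them. The policy improvement theorem forbids such a cycle for exact greedy iteration, and the construction shows how little is needed to remove this obstacle. One state is shown a row, preceded by a much larger multiple of the same row. Its policy becomes less greedy, and the average reward dips slightly. The dip pays for large changes at three rarely visited states. These changes keep the rule from choosing the good action at all three states at once.

Let $\mathcal L_f(\gamma,\delta)$ be the supremum of $\limsup_k(J^*-J_{\mu_k})$ over all runs of a state-wise rule $f$ on MDPs in $\mathcal M_\gamma$.

\begin{corollary}\label{cor:tight}
For every state-wise rule with $\epsilon_f<\infty$ there is $\gamma_f>0$ such that, for all $\gamma\le\gamma_f$ and $\delta\ge0$,
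\[
\frac c3\cdot\frac{\epsilon_f+\delta}{\gamma}\;\le\;\mathcal L_f(\gamma,\delta)\;\le\;(1+\gamma)\,\frac{\epsilon_f+2\delta}{\gamma}.
\]
\end{corollary}

\begin{proof}
Relative to the true table $Q_{\mu_k}$, the policy $\mu_{k+1}$ has improvement error at most $\epsilon_f+2\delta$. The upper bound is then \eqref{eq:MMS} with exact evaluation. Part (a) gives the lower bound $c\delta/\gamma$. If $\epsilon_f>0$, part (b) applied to a row with $\reg_f(q)\ge\epsilon_f/2$ gives $c\epsilon_f/(2\gamma)$. Finally, $\max(\delta,\epsilon_f/2)\ge(\epsilon_f+\delta)/3$.
\end{proof}

The MDPs in Theorem~\ref{thm:main} restart uniformly with probability $6\gamma$. By Section~\ref{sec:disc}, the bound \eqref{eq:BT} is therefore also tight up to an absolute constant for each such rule, on six states and for all large $H$.

\section{Application to Reinforcement Learning}

\subsection{Lower Bounds for RL Algorithms}

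Theorem~\ref{thm:main}(a) applies to $\epsilon$-greedy and softmax updates, however their parameters are tuned to $\gamma$ and $\delta$. For softmax we obtain the dependence on every parameter. It has the form of the upper bound in \cite[Corollary 4.4]{MMS}, which is stated there with a smaller, state-action version of $\gamma$.

\begin{corollary}[Softmax policy update]\label{cor:softmax}
Let $f(q)(a)\propto e^{\beta q(a)}$. For all $m\ge2$, $\beta>0$, $\delta\ge0$ and $\gamma\le c/9$,
\[
\mathcal L_f(\gamma,\delta)=\Theta\Bigl(\frac{\beta^{-1}\ln m+\delta}{\gamma}\Bigr),
\]
with absolute implied constants.
\end{corollary}

\begin{proof}
The softmax distribution maximizes $p\cdot q$ plus $\beta^{-1}$ times the entropy of $p$, so $\epsilon_f\le R:=\beta^{-1}\ln m$. The row $q=(0,-R,\ldots,-R)$ has $\reg_f(q)=R(m-1)/(2m-1)\ge R/3$. Now argue as in Corollary~\ref{cor:tight}.
\end{proof}

The mellowmax policy \cite{AL17} satisfies $f(q)\cdot q=\beta^{-1}\ln(m^{-1}\sum_ae^{\beta q(a)})$, so $\epsilon_f=\beta^{-1}\ln m$. Although its operator is nonexpansive, Corollary~\ref{cor:tight} gives it the same order of loss for small $\gamma$.

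RL algorithms may also use random updates and parameter schedules. A \emph{$B$-bit rule} is any sequence of measurable maps
\[
(\mu_{k+1},b_{k+1})=F_k(Q_k,b_k,\omega),\qquad b_k\in\{0,1\}^B,
\]
where $\omega$ is a random seed independent of the MDP and of the critic's randomness. The next theorem is proved in Appendix~\ref{app:memory}.

\begin{theorem}\label{thm:memory}
Let $H\ge3$ and $B\ge0$ be integers, and let $\delta>0$. There are sets $\cS$ and $\cA$, a finitely supported distribution over MDPs with positive transition probabilities and restart probability $1/H$, and a randomized critic whose estimates are always $\delta$-accurate, such that every $B$-bit rule satisfies
\[
\Pr\Bigl[\frac1H\sum_{t=1}^H\bigl(J^*-J_{\mu_{k+t}}\bigr)\ge\frac{\delta H}{21600}\Bigr]\ge\frac12\qquad\text{for every }k\ge0.
\]
This holds even if $\mu_0$ and $b_0$ depend on the MDP.
\end{theorem}

Since the support is finite, each rule has an MDP on which the upper limit of its time-averaged expected loss is at least $\delta H/43200$. By \eqref{eq:BT} and \eqref{eq:disc}, the greedy rule has asymptotic loss at most $2\delta H$. Greedy is thus minimax optimal in this class too, up to a constant.

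\begin{remark}
The two theorems have different limitations.
\begin{itemize}
\item Theorem~\ref{thm:main} chooses the initial policy. We do not claim that its cycle is attracting.
\item Theorem~\ref{thm:memory} uses $\exp(O(H^2))$ states and far more actions, whose number also depends on $B$. It is sharp in $H$. It does not give the order $\delta/\gamma$ for $B$-bit rules.
\item As in \cite{MMS}, the critic evaluates the true rewards and its error is measured in the sup norm. We do not claim that TD learning produces our errors. Theorem~\ref{thm:main}(b) needs no errors at all.
\end{itemize}
\end{remark}

\subsection{Comparison with Rules That Retain the Policy}\label{sec:compare}

The analyses of mirror descent in \cite{politex,lazic} do not involve $\gamma$, and \cite{MMS} asks whether they extend to more general improvement steps. Our results show that such an extension cannot give a memoryless rule a loss of $O(\delta)$ with an absolute constant. Retaining the previous policy is enough to achieve this. The following is the average-reward form of a result of Weisz, Gy\"orgy, Kozuno and Szepesv\'ari \cite{CAPI}, included for comparison.

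\begin{proposition}
Start from a deterministic policy. At each state $s$, switch to a maximizer of $Q_k(s)$ if it exceeds the entry of the current action by more than $2\delta$, and otherwise keep the current action. On $\mathcal M_\gamma$,
\[
J^*-J_{\mu_k}\le4\delta+(1-\gamma)^k(J^*-J_{\mu_0}).
\]
\end{proposition}

\begin{proof}
Let $A(s)=\max_aQ_{\mu_k}(s,a)-h_{\mu_k}(s)$. The true advantage of the new action at $s$ is at least $\max(0,A(s)-4\delta)$. By \eqref{eq:pdl}, $\max_sA(s)\ge J^*-J_{\mu_k}$. Using \eqref{eq:pdl} again, $J_{\mu_{k+1}}-J_{\mu_k}\ge\gamma(J^*-J_{\mu_k}-4\delta)$. Iterating gives the claim.
\end{proof}

\section{Conclusions}

For small $\gamma$, the bound of \cite{MMS} gives the true worst-case loss of every state-wise memoryless rule, up to an absolute constant. No fixed function of the latest estimate improves its dependence on the evaluation error. We leave open the best constants, and whether the order $\delta/\gamma$ also holds for randomized or iteration-dependent rules.

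{\small
\begin{thebibliography}{99}
\bibitem{politex} Y. Abbasi-Yadkori, P. Bartlett, K. Bhatia, N. Lazi\'c, C. Szepesv\'ari and G. Weisz. \textsc{Politex}: Regret bounds for policy iteration using expert prediction. ICML, 2019.
\bibitem{AE26} E. Arda and A. Eryilmaz. Sharp convergence and sample complexity of policy mirror descent for average-reward MDPs. arXiv:2610.04117, 2026.
\bibitem{AL17} K. Asadi and M. Littman. An alternative softmax operator for reinforcement learning. ICML, 2017.
\bibitem{BT96} D. Bertsekas and J. Tsitsiklis. \emph{Neuro-Dynamic Programming}. Athena Scientific, 1996.
\bibitem{FQI} Closing the horizon gaps in sample-efficient offline reinforcement learning with function approximation. arXiv:2612.22753, 2026.
\bibitem{Day} M. Day. Amenable semigroups. \emph{Illinois J. Math.} 1, 1957.
\bibitem{KL02} S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. ICML, 2002.
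\bibitem{lazic} N. Lazi\'c, D. Yin, Y. Abbasi-Yadkori and C. Szepesv\'ari. Improved regret bound and experience replay in regularized policy iteration. ICML, 2021.
\bibitem{LS13} B. Lesner and B. Scherrer. Tight performance bounds for approximate modified policy iteration with non-stationary policies. arXiv:1304.5610, 2013.
\bibitem{MMS} Y. Murthy, M. Moharrami and R. Srikant. Performance bounds for policy-based average reward reinforcement learning algorithms. arXiv:2302.01450, 2023.
\bibitem{PP02} T. Perkins and D. Precup. A convergent form of approximate policy iteration. NeurIPS, 2002.
\bibitem{Russo} D. Russo. Approximation benefits of policy gradient methods with aggregated states. arXiv:2007.11684, 2020.
\bibitem{SL12} B. Scherrer and B. Lesner. On the use of non-stationary policies for stationary infinite-horizon Markov decision processes. NeurIPS, 2012.
\bibitem{CAPI} G. Weisz, A. Gy\"orgy, T. Kozuno and C. Szepesv\'ari. Confident approximate policy iteration for efficient local planning in $q^\pi$-realizable MDPs. NeurIPS, 2022.
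\bibitem{Wit} H. Witsenhausen. On sequences of pairs of dependent random variables. \emph{SIAM J. Appl. Math.} 28, 1975.
\end{thebibliography}}

\appendix
\section{Appendix}

Unmarked norms are sup norms. Notation introduced in a subsection is local to it.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsubsection{A planar configuration}

Index the coordinates of $\R^3$ by $t\in\Z_3$, which will be time modulo three. Define the commuting operators $(Dv)_t=v_{t+1}-v_t$ and $(\sigma v)_t=v_{t-1}$. Let $\Pi=\{x:x_0+x_1+x_2=1\}$ and $o=(\frac13,\frac13,\frac13)$. Fix $\kappa=10^{-6}$, and define six points of $\Pi$ by
\[
p_j=\sigma^j(\kappa,\,1-3\kappa,\,2\kappa),\qquad z_j=\sigma^j(0,\tfrac12,\tfrac12),\qquad j\in\Z_3.
\]
We also need the points
\[
x^A=z_0+\kappa(\tfrac13,-\tfrac16,-\tfrac16),\qquad
x^B=\tfrac{1+4\kappa}2\,p_0+\tfrac\kappa2\,p_1+\tfrac{1-5\kappa}2\,p_2.
\]
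The last coordinate of $x^B$ is $2\kappa$, and the first coordinate of $x^A$ is $\kappa/3$. Hence there are $\theta,\theta'\in[\frac14,\frac12]$ such that
\begin{equation}\label{eq:AB}
x^A=p_0+DA,\qquad x^B=p_0+DB,\qquad\text{where }A=(\tfrac{2\kappa}3,0,-\theta'),\quad B=(0,\theta,0).
\end{equation}

\begin{lemma}\label{lem:geo}
There is an absolute constant $\zeta\in(0,\kappa^2/8]$ with the following properties. Let $p_j',z_j'\in\Pi$ be within $\zeta$ of $p_j,z_j$ for each $j$, and let $x\in\Pi$.
\begin{enumerate}
\item[(i)] If, for some $j$, the vector $y=x-z_j'$ satisfies $0<\|y\|\le\min(\frac14,2^{14}y_j)$, then $x$ is a convex combination of the six primed points with all weights at least $\kappa\|y\|/2$.
\item[(ii)] If $x$ is within $\zeta$ of some $\sigma^jx^B$ and $0\le w\le\zeta$, then $x$ is a convex combination with weight exactly $w$ on each $z_i'$ and weight at least $\kappa/4$ on each $p_i'$.
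\end{enumerate}
\end{lemma}

\begin{proof}
On each side of the triangle $p_0p_1p_2$, one coordinate is at most $2\kappa$. The compact convex set $K=\{x\in\Pi:\min_tx_t\ge3\kappa\}$ contains the centroid $o$ and misses these sides, so it lies in the interior of the triangle. For small $\zeta$ it therefore lies in the triangle $p_0'p_1'p_2'$.

For (i), put $u=z_j'+y/(4\|y\|)$. Its $j$th coordinate is at least $2^{-16}-\zeta\ge4\kappa$, and the others are at least $\frac14-\zeta$. Let $\bar z$ be the average of the six primed points. Then $u'=(u-\kappa\bar z)/(1-\kappa)$ belongs to $K$, and
\[
x=(1-4\|y\|)\,z_j'+4\|y\|\bigl((1-\kappa)u'+\kappa\bar z\bigr).
\]
Each point receives weight at least $4\kappa\|y\|/6$.

For (ii), the weights on the $p_i'$ are uniquely determined by $x$, $w$ and the primed points, and they depend continuously on these data. When $w=0$ and nothing is perturbed, they are at least $\kappa/2$ by the definition of $x^B$.
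\end{proof}

\subsubsection{Reduction to a nearly greedy rule}

We prove both parts together, using a map $\Psi$ to describe how the critic reports one row.
\begin{itemize}
\item In part (a), set $\rho=\delta/2$ and $R=\delta$. Let $\Psi(q')=0$ if $\|q'\|\le\delta$, and $\Psi(q')=q'$ otherwise. The row $q$ is chosen below.
\item In part (b), shift $q$ so that $\max q=0$. Set $\rho=\reg_f(q)$ and $R=\spn(q)$, and let $\Psi$ be the identity.
\end{itemize}
In both cases $\gamma(R/\rho)^2\le4c$. Define
\[
X=\frac{\kappa\rho}{20\gamma},\qquad L=\frac{\kappa\zeta X}{13}.
\]
For small enough $c$ we have $L\ge\rho$ and $L\ge2c\rho/\gamma$. It suffices to find a run whose iterates all have loss at least $L$.

Suppose that some table $Q$ and state $s$ satisfy $\max_aQ(s,a)-F(Q)(s)\cdot Q(s)>2L$. Take $r=Q$, and let every transition lead to $s$ with probability $1-5\gamma\ge\frac12$ and to each other state with probability $\gamma$. Then $Q$ is an exact estimate for every policy, and the constant run $\mu_k=F(Q)$ has loss at least $L$. We may therefore assume that
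\begin{equation}\label{eq:near}
\max_aQ(s,a)-F(Q)(s)\cdot Q(s)\le2L\qquad\text{for all }Q\text{ and }s.
\end{equation}

\subsubsection{Choice of three tables}

Name the states $u_0,u_1,u_2$ (the \emph{hubs}) and $g_0,g_1,g_2$. For levels $\ell\in\R^{\cS}$, a phase $i\in\Z_3$ and a row $q'$, define the table
\[
T(\ell,i,q')(s,a)=\ell(s)+
\begin{cases}
XA_{i-j}&\text{if }s=u_j\text{ and }a=1,\\
XB_{i-j}&\text{if }s=u_j\text{ and }a\ne1,\\
q'(a)&\text{if }s=g_0,\\
0&\text{if }s\in\{g_1,g_2\}.
\end{cases}
\]
Let $\nu(\ell,i,q')$ be the action distribution of $F(T(\ell,i,\Psi(q')))$ at $g_0$.

A general rule may let this distribution depend on $(\ell,i)$, and we average this dependence out. Every abelian group has an invariant mean, that is, a positive, translation-invariant linear functional on its bounded functions that maps $1$ to $1$ \cite{Day}. Let $\mathbb M$ be such a mean on $\R^{\cS}\times\Z_3$.

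In part (a), choose an action $a^*$ with $\mathbb M[\nu(\ell,i,0)(a^*)]\le\frac12$. Let $q$ equal $0$ at $a^*$ and $-\delta$ elsewhere. In both parts, define
\[
\phi(\lambda)=\mathbb M\bigl[-\lambda q\cdot\nu(\ell,i,\lambda q)\bigr],\qquad\lambda>0.
\]
Then $\phi(1)\ge\rho$. The quantity in brackets lies in $[0,\min(\lambda R,2L)]$. The bound $2L$ follows from \eqref{eq:near} when the row is reported exactly, and from $\delta=2\rho\le2L$ otherwise.

Consequently, $\phi(\lambda)/\max(1,\lambda)^{2/3}$ attains its maximum over $\{2^n:n\in\Z\}$. Fix a maximizer $\lambda$ and write $\phi=\phi(\lambda)$. Then
\begin{equation}\label{eq:scale}
\rho\max(1,\lambda)^{2/3}\le\phi\le2L,\qquad\phi(\lambda/2)\le\phi,\qquad\phi(512\lambda)\le64\phi.
\end{equation}
Set $Y=\kappa\phi/(20\gamma)\ge X$. Since $\phi/\rho\le2L/\rho\le\zeta/\gamma$, we have $\max(1,\lambda)^{1/3}\le\gamma^{-1/2}$. For small enough $c$, this gives
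\begin{equation}\label{eq:sizes}
w:=\frac{\gamma Y}X\le\zeta,\qquad\frac{512\lambda R}Y\le\frac{10240\sqrt\gamma\,R}{\kappa\rho}\le\frac18.
\end{equation}

For each state choose $v(s)\in\R^3$ with $Dv(u_j)=p_j-o$ and $Dv(g_j)=z_j-o$. Write $v_t=(v_t(s))_{s\in\cS}$. Put $(q^0,q^1,q^2)=(\lambda q,\lambda q/2,512\lambda q)$, and for $t\in\Z_3$ define
\[
Q^t=T(\ell+Yv_t,\,i+t,\,q^t),\qquad
\widehat Q^t=T(\ell+Yv_t,\,i+t,\,\Psi(q^t)),\qquad
\mu^{t+1}=F(\widehat Q^t).
\]
Let $\rho_t=-q^t\cdot\mu^{t+1}(g_0)\in[0,2L]$. By invariance, the means of $\rho_0,\rho_1,\rho_2$ over $(\ell,i)$ are $\phi(\lambda)$, $\phi(\lambda/2)$ and $\phi(512\lambda)$. By \eqref{eq:scale}, the mean of $\rho_0/2-\rho_2/512-(\rho_0+\rho_1)/16$ is at least $\phi/4$. We may therefore fix $(\ell,i)$ such that
\begin{equation}\label{eq:dip}
\frac{\rho_0}2-\frac{\rho_2}{512}\ge\frac\phi5+\frac{\rho_0+\rho_1}{16}.
\end{equation}
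Rename the hubs cyclically so that $i=0$.

\subsubsection{Construction of the MDP}

Let $h^t(s)=\mu^t(s)\cdot Q^t(s)$. Collect the three times into vectors $\mathbf h(s),\mathbf Q(s,a)\in\R^3$, and set
\[
\mathbf J=\tfrac\phi{20}(2,0,1),\qquad\Phi(x)=o+Dx/Y.
\]
We will find transition probabilities, all at least $\gamma$, such that
\begin{equation}\label{eq:real}
\Phi(\mathbf Q(s,a)+\mathbf J)=\sum_{s'}P(s'|s,a)\,\Phi(\mathbf h(s'))\qquad\text{for all }(s,a).
\end{equation}
The kernel of $D$ consists of the constant vectors. So \eqref{eq:real} says that
\[
r(s,a):=Q^t(s,a)+\mathbf J_t-\sum_{s'}P(s'|s,a)h^t(s')
\]
does not depend on $t$. With these rewards, $(\mathbf J_t,Q^t)$ solves \eqref{eq:bellman} for $\mu^t$. The periodic sequence $\mu^0,\mu^1,\mu^2,\mu^0,\ldots$ is then a run with estimates $\widehat Q^t$. These are $\delta$-accurate in part (a) and exact in part (b).

\emph{The six points.} Put $p_j'=\Phi(\mathbf h(u_j))$ and $z_j'=\Phi(\mathbf h(g_j))$. Let $\mathbf e(s)\in\R^3$ have entries $\ell(s)+Yv_t(s)-h^t(s)$.

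The larger of $A_t$ and $B_t$ belongs to $A$ for $t=0$ and to $B$ for $t=1,2$, and the gap is at least $2\kappa/3$. In each case the next entry of the winning vector is zero, since $A_1=B_2=B_0=0$. By \eqref{eq:near}, the rule puts mass at most $3L/(\kappa X)$ on the losing actions at a hub. Hence
\begin{equation}\label{eq:hub}
\|\mathbf e(u_j)\|\le3L/\kappa.
\end{equation}
At the other states, the definitions give
\[
\mathbf e(g_0)=(\rho_2/512,\ \rho_0/2,\ 1024\rho_1),\qquad\mathbf e(g_1)=\mathbf e(g_2)=0.
\]
Thus $\|p_j'-p_j\|\le6L/(\kappa X)\le\zeta$ and $\|z_j'-z_j\|\le2048L/X\le\zeta$, so Lemma~\ref{lem:geo} applies.

\emph{Transitions from $g_j$.} The left side of \eqref{eq:real} is $z_j'+y$, where $y=D(\mathbf Q(g_j,a)+\mathbf J-\mathbf h(g_j))/Y$. For $j=1,2$ we have $Yy=\frac\phi{20}(-2,1,1)$, so $\|y\|=2y_j$. For $j=0$,
\[
Yy=\lambda|q(a)|\,(\tfrac12,-\tfrac{1023}2,511)+D\mathbf e(g_0)+\tfrac\phi{20}(-2,1,1).
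\]
Inequality \eqref{eq:dip}, which in particular gives $\rho_2/512\le\rho_0/2$, now yields
\[
Yy_0\ge\frac{\lambda|q(a)|}2+\frac{\rho_0+\rho_1}{16}+\frac\phi{10},\qquad
Y\|y\|\le512\lambda|q(a)|+1024(\rho_0+\rho_1)+\frac\phi{10}.
\]
So $\|y\|\le2^{14}y_0$. For all three states $\|y\|\ge\phi/(10Y)$, and \eqref{eq:sizes} gives $\|y\|\le\frac18+4097L/X\le\frac14$. Lemma~\ref{lem:geo}(i) supplies transition probabilities that are at least $\kappa\phi/(20Y)=\gamma$.

\emph{Transitions from $u_j$.} Write the left side of \eqref{eq:real} as
\[
\Bigl(1-\frac XY\Bigr)p_j'+\frac XY\,x,\qquad x=p_j'+\frac{D(\mathbf Q(u_j,a)+\mathbf J-\mathbf h(u_j))}X.
\]
By \eqref{eq:AB}, \eqref{eq:hub} and $\|D\mathbf J\|\le L$, the point $x$ is within $13L/(\kappa X)=\zeta$ of $\sigma^jx^A$ if $a=1$, and of $\sigma^jx^B$ otherwise. We let the process stay at $u_j$ with probability $1-X/Y$, and otherwise move according to weights that represent $x$.

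If $a=1$, then $x-z_j'$ is within $2\zeta$ of $\kappa\sigma^j(\frac13,-\frac16,-\frac16)$. Its $j$th coordinate therefore equals its norm and lies in $[\kappa/4,\kappa]$. Lemma~\ref{lem:geo}(i) gives weights at least $\kappa^2/8\ge w$. If $a\ne1$, we use Lemma~\ref{lem:geo}(ii) with the value $w$ from \eqref{eq:sizes}. In both cases all transition probabilities are at least $wX/Y=\gamma$. This establishes \eqref{eq:real}.

\subsubsection{The loss}

Fix $t$. Let $\mu'$ play action $2$ at the hubs and agree with $\mu^t$ elsewhere, and write $\pi=\pi_{\mu'}$. Under $\mu'$, the chain leaves the set of hubs with probability exactly $3\gamma$ from each hub. It enters that set with probability at least $3\gamma$ from each other state. So the hubs have total mass at least $\frac12$.

Balancing the flow into and out of a single hub gives
\[
\frac XY\,\pi(u_j)\ge\frac XY\cdot\frac\kappa4\Bigl(\frac12-\pi(u_j)\Bigr),
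\]
and hence $\pi(u_j)\ge\kappa/10$. By \eqref{eq:hub}, $Q^t(u_j,2)-h^t(u_j)\ge XB_{t-j}-3L/\kappa$. The entries of $B$ are nonnegative and $B_1\ge\frac14$. Therefore \eqref{eq:pdl} gives
\[
J^*-J_{\mu^t}\ge J_{\mu'}-J_{\mu^t}\ge\frac{\kappa X}{40}-\frac{3L}\kappa\ge L,
\]
where the last step uses $L\le\kappa^3X/104$. \qed

\subsection{Proof of Theorem~\ref{thm:memory}}\label{app:memory}

The MDP has \emph{generator} states, whose values fluctuate in a way the rule cannot predict, and a chain of states with many costly exits to the generators. The right choice in the chain is to descend toward the cheapest exit. After each fluctuation, however, some exit looks better in hindsight than descending. The critic can then make descent indistinguishable from an exit, and the set of states where this happens grows along the chain.

\subsubsection{The MDP}

By scaling we may take $\delta=3$. Set
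\[
\alpha=1-\frac1H,\qquad\Lambda=H^2,\qquad d=\frac1{100},\qquad\theta=\frac1{20000\ln(16H^2)},\qquad N=\lceil e^\Lambda/\theta\rceil.
\]
Let $\mathcal P$ be the set of probability vectors in $\R^N$ with all entries at most $e^\Lambda/N\le\theta$. On $\mathcal P$, the function $\KL(p)=\sum_jp_j\ln(Np_j)$ takes values in $[0,\Lambda]$. Define
\[
\psi(x)=\ln\Bigl(\frac1N\sum_je^{x_j}\Bigr),\qquad
E_i=\{(p,\eta):p\in\mathcal P,\ \KL(p)+id\le\eta\le2\Lambda\},\quad1\le i\le H.
\]
The function $\psi$ is $1$-Lipschitz, and the sets $E_i$ are compact and convex.

For $x\in[-\Lambda,0]^N$, the Gibbs vector $p_j\propto e^{x_j}$ lies in $\mathcal P$ and maximizes $p\cdot x-\KL(p)$, with value $\psi(x)$. Hence the values of $p\cdot x-\eta$ on $E_i$ form an interval in $[-3\Lambda,0]$. Its right endpoint is $\psi(x)-id$, and its left endpoint does not depend on $i$.

Choose a finite $(1/H)$-net $E_i'\subset E_i$ for the distance $\Lambda\|p-p'\|_1+|\eta-\eta'|$, with $(\mathrm{uniform},d)\in E_1'$. Let $M=\max_i|E_i'|$. A small parameter $\varepsilon\le\frac12$ will be fixed later.

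The states are generators $g_1,\ldots,g_N$, a chain $s_1,\ldots,s_H$ and a sink $z$. The restart distribution $\varrho$ gives mass $\frac13$ to each of these three groups, uniformly within the group. We specify $r$ and $P^\circ$ by drawing a \emph{type} for each state-action pair independently.
\begin{itemize}
\item At $z$, every action stays at $z$ and earns $0$.
\item At $g_j$, every action stays at $g_j$. It has a level $l\in\{1,\ldots,\Lambda\}$, drawn with probability proportional to $\varepsilon^{-2l}$, and an independent uniform sign $\sigma$. It earns $-l+\sigma$ if $l<\Lambda$, and $-\Lambda$ otherwise.
\item At $s_i$ with $i\ge2$, an action is a \emph{descent} with probability $\varepsilon$. A descent earns $0$ and moves to $s_{i-1}$.
\item Every other action at $s_i$ is an \emph{exit} $(p,\eta)$, uniform in $E_i'$. It earns $-\alpha^iH\eta$. It moves to $g_j$ with probability $\alpha^{i-1}p_j$, and to $z$ otherwise.
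\end{itemize}

For a policy with discounted value $v$, let $x_j\in[-\Lambda,0]$ be its expected reward at $g_j$, so that $v(g_j)=Hx_j$. Write $v(s_i)=\alpha^iHU_i$. By \eqref{eq:disc}, the $Q$-values at $s_i$ are
\[
\alpha^iH(p\cdot x-\eta)\quad\text{for an exit},\qquad\alpha^iHU_{i-1}\quad\text{for a descent}.
\]
In particular, each $U_i$ is an average of exit values $p\cdot x-\eta$.

\subsubsection{The critic}

Call $s_i$ \emph{covered} for a policy if $i=1$ or $U_{i-1}\le\psi(x)-id$. If $s_i$ is covered and $i\ge2$, then $U_{i-1}$ lies in the interval of values of $E_i$. So some type in $E_i'$ has $Q$-value within $1$ of that of a descent. Call the first such type the \emph{decoy}.

At iteration $k$, the critic computes $v$ and the decoys for $\mu_k$. It draws fresh independent uniform signs $\xi_1,\ldots,\xi_N$. Each action at $g_j$ then receives an independent flag $\chi\in\{0,1\}$, with $\Pr(\chi=1)=\varepsilon(1+\sigma\xi_j)$. The critic reports as follows.
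\begin{itemize}
\item For an action at $g_j$, it reports $-n+\alpha\lfloor v(g_j)\rfloor$, where $n=l-\chi$.
\item For any other action, it reports the value of $r+\alpha P^\circ\lfloor v\rfloor$ for its type. At covered states it first replaces each descent by the decoy.
\end{itemize}
Every error is at most $3$.

Let $W_k$ consist of $b_k$, the vector $\lfloor v\rfloor$, and the list of covered states with their decoys. It takes values in a finite set $\cW$ that depends on neither $\varepsilon$ nor $m$. Condition on the seed $\omega$ throughout. Then $\mu_{k+1}$ is a function of $W_k$ and the \emph{masked data}, by which we mean the numbers $n$ and the chain types after replacement. This accounts for any information that the rule stores in the values of its own policy.

\subsubsection{One iteration}

\begin{lemma}\label{lem:hind}
Let $y\in[-\Lambda,0]^N$ have average at least $-\Lambda/2$, and let $w\in[0,1]^N$ satisfy $w_j\ge1+y_j/\Lambda$. Fix $(p^i,\eta^i)\in E_i$ for each $i$. Put $x_j'=y_j+w_j\xi_j$, with independent uniform signs $\xi_j$. With probability at least $1-1/(8H)$,
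\[
p^i\cdot x'-\eta^i\le\psi(x')-(i+4)d\qquad\text{for all }i.
\]
\end{lemma}

\begin{proof}
Let $q\in\mathcal P$ be the Gibbs vector of $y$. Then $q\cdot y\ge\psi(y)\ge-\Lambda/2$, so $q\cdot w\ge\frac12$. Since $\cosh u\ge1+u^2/2$,
\[
e^{\psi(x')-\psi(y)}=\sum_jq_j\cosh w_j+\sum_jq_j\xi_j\sinh w_j\ge\frac98+\sum_jq_j\xi_j\sinh w_j.
\]
Hoeffding's inequality states that $\Pr(\sum_ja_j\xi_j\ge u)\le\exp(-u^2/(2\sum_ja_j^2))$. Vectors in $\mathcal P$ have squared Euclidean norm at most $\theta$. So each of the $H+1$ events
\[
\sum_jq_j\xi_j\sinh w_j<-\frac1{16},\qquad\sum_jp^i_jw_j\xi_j>d\quad(1\le i\le H)
\]
has probability at most $1/(16H^2)$. Outside them, $\psi(x')\ge\psi(y)+\ln\frac{17}{16}\ge\psi(y)+5d$ and $p^i\cdot x'-\eta^i\le\psi(y)-id+d$.
\end{proof}

\begin{lemma}\label{lem:step}
There is $\varepsilon>0$, depending only on $H$ and $B$, such that for every $m$, $k$ and rule, with probability at least $1-1/(4H)$, the policy $\mu_{k+1}$ satisfies at least one of the following.
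\begin{enumerate}
\item[(I)] The average of the $x_j$ is at most $-\Lambda/4$.
\item[(II)] For every $s_i$ that is covered for $\mu_k$, we have $U_i\le\psi(x)-(i+1)d$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The rule rarely plays hidden actions.} Call an action \emph{exceptional} if it is an unflagged generator action with $l<\Lambda$, or a descent at a covered state.

Fix $W\in\cW$ and consider the policy computed with $W$ in place of $W_k$, with covered states read from $W$. After averaging over the signs $\sigma$, the flags are independent Bernoulli$(\varepsilon)$ variables, independent of the levels and chain types. Given the masked data, a generator action is therefore exceptional with probability at most $\varepsilon$, because level $n+1$ is $\varepsilon^{-2}$ times as likely as level $n$. A chain action is exceptional with probability at most $\varepsilon/(\varepsilon+(1-\varepsilon)/M)\le M\varepsilon$.

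So this policy puts expected mass at most $M\varepsilon$ on exceptional actions at each state. Let $\tau=d/(3\Lambda)$. By Markov's inequality and a union bound over states and over $W$, the actual policy $\mu_{k+1}$ has exceptional mass at most $\tau$ at every state, except with probability $|\cW||\cS|M\varepsilon/\tau$.

\emph{The rule learns almost nothing about $\xi$.} We use the Fourier form of the tensorization of maximal correlation \cite{Wit}. Condition on the levels, the chain types and the critic's random numbers from earlier iterations. The vector $\sigma$ of signs is still uniform, and $W_k$ is a function of it.

Index the generator actions by $a$, and let $j(a)$ be the generator of $a$. Let $\beta$ be the product Bernoulli$(\varepsilon)$ law. Put $\gamma_0=-\varepsilon/(1-\varepsilon)$ and $\gamma_1=1$. Under $\beta$, the variables $\gamma_{\chi_a}$ are independent, with mean zero and variance at most $2\varepsilon\le1$. Given $(\sigma,\xi)$, the flags have density $\prod_a(1+\sigma_a\xi_{j(a)}\gamma_{\chi_a})$ with respect to $\beta$. Given $\xi$ alone, the pair $(W_k,\chi)$ therefore has density
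\[
\sum_Ic_W(I)\prod_{a\in I}\xi_{j(a)}\gamma_{\chi_a}
\quad\text{at }(W,\chi),\qquad\text{where }c_W(I)=\mathbb E_\sigma\Bigl[\mathbf 1\{W_k=W\}\prod_{a\in I}\sigma_a\Bigr].
\]
The term $I=\emptyset$ is $\Pr(W_k=W)$. By orthogonality and Parseval's identity, the sum of the other terms has squared $L^2(\beta)$ norm at most $2\varepsilon\Pr(W_k=W)$. Summing over $W$ with the Cauchy--Schwarz inequality, the law of $(\xi,W_k,\chi)$ is within total variation distance $\sqrt{\varepsilon|\cW|}$ of a law under which $\xi$ is uniform and independent of $(W_k,\chi)$.

\emph{Combining the two facts.} Define
\[
y_j=-\sum_a\mu_{k+1}(a|g_j)\min(n_a+1,\Lambda),\qquad w_j=\sum_{a:\,n_a\le\Lambda-2}\mu_{k+1}(a|g_j).
\]
Then $w_j\ge1+y_j/\Lambda$. Let $(p^i,\eta^i)\in E_i$ be the mean exit of $\mu_{k+1}$ at $s_i$, conditional on exiting. If the policy never exits there, take a fixed element of $E_i$.

Under the conditioning above, these quantities are functions of $(W_k,\chi)$. Hence, except with probability $1/(8H)+\sqrt{\varepsilon|\cW|}$, either $y$ has average below $-\Lambda/2$ or the conclusion of Lemma~\ref{lem:hind} holds. Choose $\varepsilon$ so that
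\[
\sqrt{\varepsilon|\cW|}+|\cW||\cS|M\varepsilon/\tau\le1/(8H),
\]
and assume that neither failure event occurs.

A flagged action at $g_j$ has $\sigma=\xi_j$. So a non-exceptional action at $g_j$ earns $-(n+1)+\xi_j$ if $n\le\Lambda-2$, and $-\Lambda$ otherwise. An exceptional action deviates from this formula by at most $3$. Thus $\|x-x'\|\le3\tau\le d$.

If $y$ has average below $-\Lambda/2$, then $x$ has average at most $-\Lambda/2+1+d\le-\Lambda/4$, which is (I). Otherwise $p^i\cdot x-\eta^i\le\psi(x)-(i+2)d$ for every $i$. At a state covered for $\mu_k$, descents have mass at most $\tau$, so they raise $U_i$ above this exit value by at most $3\Lambda\tau=d$. This is (II).
\end{proof}

\subsubsection{Completing the proof}

Choose $m$ so large that, with probability at least $\frac34$, every state has an action of each of its possible types. Then $v^*(g_j)=0$. Descending to $s_1$ and taking the exit $(\mathrm{uniform},d)$ shows that $v^*(s_i)\ge-\alpha^iHd$.

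With probability at least $\frac12$, this event and the conclusion of Lemma~\ref{lem:step} for each of $\mu_{k+1},\ldots,\mu_{k+H}$ all hold. Assume that they do. If (I) holds for one of these policies, then by \eqref{eq:disc} its loss is at least $\Lambda/12=H^2/12$.

Otherwise (II) holds for all of them. The state $s_1$ is always covered, and (II) shows that $s_{i+1}$ is covered one iteration after $s_i$ is. By induction, and since $\psi(x)\le0$, the policy $\mu_{k+t}$ has $U_i\le-(i+1)d$ for all $i\le t$. Using \eqref{eq:disc} and $\alpha^i\ge\frac14$,
\[
J^*-J_{\mu_{k+t}}\ge\frac1{3H}\sum_{i=1}^t\frac{id}4\ge\frac{d\,t^2}{24H}.
\]
In either case the $H$ losses sum to at least $dH^2/72$. Their average is at least $H/7200=\delta H/21600$. \qed

\end{document}
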